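# Delay-Optimal Multi-User Scheduling over Time-Correlated Fading Channels with ACK/NACK Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that learns its channels only from ACK/NACK feedback can raise its throughput by exploiting their temporal correlation. We determine what this gain costs in delay. We consider $N$ symmetric users with positively correlated Gilbert-Elliott channels, one of whom is served per slot. We introduce a policy, Longest Rested Queue (LRQ), that uses no beliefs and no channel or traffic parameters. The ratio of its mean delay to the minimum over all policies tends to one as $N\to\infty$, uniformly over all loads at least $\exp(-N^{1/5})$ below the limiting capacity. We also find the minimum delay to first order. It has a phase transition at the load $\mu$ that can be carried without using correlation: it is bounded below $\mu$, of order $\sqrt N$ at $\mu$, and of order $N$ between $\mu$ and capacity. Thus any fixed throughput gain from channel memory forces a delay linear in the number of users.

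**Index Terms:** Delay, Gilbert-Elliott channel, partially observable Markov decision process, multi-user scheduling, phase transition.

## I. Introduction

Millimeter-wave links are blocked in bursts, and measuring every link in every slot is expensive. A scheduler may therefore have to rely on the acknowledgements of its own packets. Dutta, Saha, Singh and Shroff [1] posed delay minimization under this feedback as a partially observable Markov decision process (POMDP) for one user. A base station, however, shares its beam among many users.

Two parts of the multi-user problem are understood. When channels are observed and i.i.d. over time, serving the longest connected queue minimizes delay in a symmetric system [2], and the delay stays bounded as users are added [3], [4]. When Markov channels are seen only through feedback, staying with a user until a NACK and then moving to the next user maximizes throughput [5], [6]. This raises the throughput from the stationary success probability $\mu$ to nearly a larger value $\nu$ [7].

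We address the minimum delay in the second setting. There are three difficulties.

- The state consists of $N$ queues and $N$ beliefs, so dynamic programming is out of reach.
- Serving the longest queue would repeatedly retry a link that has just been found blocked.
- An ACK predicts a good slot, but the prediction is useful only if the same user has another packet waiting. The service rate therefore depends on the backlog itself.

### A. Our Contributions

- We show that the parameter-free LRQ policy is asymptotically delay-optimal, uniformly in the load (Theorem 1). The comparison includes policies that know all parameters, randomize, and probe empty queues. This is an asymptotic counterpart of the theorem of [2] for ACK/NACK feedback.
- We determine the minimum delay to first order in each load regime. From the critical window around $\mu$ up to heavy traffic, the expressions are explicit.
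- We bound the entire queue-length distribution under every stable policy (Proposition 1). This shows why throughput above $\mu$ requires a linear backlog.

### B. Related Literature

The closest work is that of Li and Neely [7], who study the same downlink. They bound its capacity region and give a stabilizing policy. In particular, the symmetric sum capacity lies between $\nu(1-\rho^N)$ and $\nu$, where $\rho$ is the channel correlation. Later work treats low-complexity throughput-optimal policies [8], and throughput or utility under unknown statistics [9], [10]. To our knowledge, the order of growth of the minimum delay in this model was not known.

Linear delay lower bounds were known for other reasons: for policies that ignore the queues [3], and for multi-rate channels [4]. Ours holds for all policies on single-rate channels. Jacko and Villar [11] derive index heuristics for a flow-level model with ACK/NACK feedback. The list rule in Section III is their priority order for one-packet flows. Non-preemptive scheduling over hidden channels is studied in [12].

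We use the drift method for heavy traffic [13] and Stein's method for queues [14]. The interchange argument in Appendix B follows the pattern of [6]. We take the channel and feedback model from [1], but use none of its structural results.

*Notation:* $x^+=\max(x,0)$, $x^-=(-x)^+$, and $\Delta F(t)=F(t+1)-F(t)$. We write $f\sim g$ if $f/g\to1$. Constants $C$ may change between occurrences and, unless stated otherwise, depend only on $p_{01},p_{11},M_a$. Throughout, $N$ is sufficiently large.

## II. Problem Formulation

### A. System Model

User $i\in\{1,\dots,N\}$ has a queue $Q_i(t)$, with $Q_i(0)=0$, and a channel $s_i(t)\in\{0,1\}$. The channels are independent stationary Markov chains with common transition probabilities $0<p_{01}<p_{11}<1$. Put
$$
p=p_{11},\qquad \rho=p-p_{01},\qquad \mu=\frac{p_{01}}{1-\rho},
$$
$$
\gamma=p-\mu=\rho(1-\mu),\qquad \delta=\frac{\gamma}{1-\gamma},\qquad \nu=\frac{\mu}{1-\gamma}.
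$$

In slot $t$, $A(t)\in\{0,\dots,M_a\}$ packets arrive. The $A(t)$ are i.i.d. with mean $\lambda$ and independent of the channels. Each packet is addressed to an independent, uniformly chosen user, and $A_i(t)$ counts those for user $i$. We write $\varepsilon=\nu-\lambda$.

In each slot the scheduler idles or selects one user $I(t)$. It then receives an ACK if $s_{I(t)}(t)=1$ and a NACK otherwise. Selecting a user with an empty queue is allowed and is called a *probe*. The queues evolve as
$$
Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t),\qquad D_i=s_i\mathbf 1\{I=i,\ Q_i>0\}.
$$
Let $Z=\sum_iQ_i$ and $D=\sum_iD_i$. Let $n$ be the number of backlogged users, and $H=Z-n$.

### B. POMDP Formulation

A policy $\pi$ may use all past arrivals, decisions and feedback, and may randomize. Its cost is
$$
\zeta_N(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E Z(t),\qquad \zeta_N^\star=\inf_\pi\zeta_N(\pi).
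$$
Following Little's law, we call $\zeta_N(\pi)/\lambda$ the mean delay.

Let $\mathcal F_t$ be the scheduler's information in slot $t$, including $I(t)$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The belief $b_i(t)=\mathbb E_ts_i(t)$ becomes $p$ after an ACK and $p_{01}$ after a NACK. If $i$ is not selected, it becomes $\mathcal T(b_i)=p_{01}+\rho b_i$.

Define the *warmth* $x_i=(b_i-\mu)^+/\gamma$. It equals $\rho^{k-1}$ if user $i$ was last selected $k$ slots ago and returned an ACK, and is zero otherwise. Hence $\sum_ix_i\le1/(1-\rho)$.

Let $q,b,x$ be the queue length, belief and warmth of the selected user, all zero in an idle slot. Put
$$
\beta=\mathbb E_tD=b\mathbf 1\{q>0\},\qquad S=(\mu-\beta)^+.
$$

**Averages.** Write $\langle F\rangle_T=T^{-1}\sum_{t<T}\mathbb EF(t)$. For given $N$ and $\pi$, choose horizons along which $\langle Z\rangle_T\to\zeta_N(\pi)$. Thin them so that the countably many averages used below converge, and denote the limits by $\langle F\rangle$. We use two telescoping facts.

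- If $F\ge0$ and $F(0)=0$, then $\langle\Delta F\rangle_T\ge0$.
- If $\zeta_N(\pi)<\infty$ and $|F|$ grows at most linearly in $Z$, then $\langle\Delta F\rangle=0$. Indeed, averaging $Z(T)\le Z(T-k)+M_ak$ over $k\le\sqrt T$ gives $\mathbb EZ(T)=o(T)$. In particular, $\langle\beta\rangle=\lambda$.

## III. Asymptotically Optimal Policy and Minimum Delay

**Definition 1 (LRQ).** Let $\ell=\lceil N^{1/4}\rceil$. A user is *rested* if it was not selected in the previous $\ell$ slots. In each slot, apply the first rule that fits.

1. If the previous slot returned an ACK and that user is backlogged, select it again.
2. If some rested user is backlogged, select a rested user with the longest queue.
3. Select the backlogged user that was selected least recently. Idle if there is none.

To describe low loads we use a *fresh-user system*, in which every packet has its own independent stationary channel. Its *list rule* puts arrivals at the head of a list and attempts the head packet. That packet leaves after an ACK and moves to the tail after a NACK. Let $z_k$ be the expected list length after $k$ slots, starting empty. By Lemma 5 it is nondecreasing in $k$. Set $\zeta_\infty=\lim_kz_k$.

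**Theorem 1.** *Let $N\to\infty$, and let the law of $A$ depend on $N$ in any way such that*
$$
0<\lambda\le\nu-\exp(-N^{1/5}).\tag{1}
$$
*Then $\zeta_N(\mathrm{LRQ})\sim\zeta_N^\star$. Moreover:*

*(i) If $\limsup\lambda<\mu$, then $\zeta_N^\star\sim\zeta_\infty$, and $\zeta_\infty/\lambda$ is bounded.*

*(ii) If $\lambda\to\mu$, then $\zeta_N^\star\sim\mathbb E\xi$. Here $\xi$ is a Gaussian variable with mean $(\lambda-\mu)N/(\gamma\lambda)$ and variance $v_0N/(2\gamma\lambda)$, conditioned to be positive, and $v_0=\operatorname{Var}A+\mu(1-\mu)$.*

*(iii) If $\lambda$ converges to a point of $(\mu,\nu)$, then $\zeta_N^\star\sim N\Psi(\lambda)$, where*
$$
\Psi(\lambda)=\sum_{k\ge0}\Big(1-\theta\sum_{j=0}^kp^{-j}\Big)^+,\qquad \theta=\frac{\nu-\lambda}{\delta\lambda}.
$$

*(iv) If $\lambda\to\nu$, then*
$$
\zeta_N^\star\sim N\frac{\log(1/\varepsilon)}{\log(1/p)}+\frac{v_1}{2\varepsilon},\qquad
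v_1=\operatorname{Var}A+\frac{\mu(1-p)(1+\gamma)}{(1-\gamma)^3}.
$$

For Bernoulli arrivals at $\lambda=\mu$, part (ii) gives $\zeta_N^\star\sim\sqrt{2N/(\pi\rho)}$. For example, the channel $p_{01}=0.2$, $p_{11}=0.9$ of [1] has $\mu=2/3$ and $\nu=20/23$. Its minimum backlog is bounded at $\lambda=0.6$, about $0.95\sqrt N$ at $\lambda=2/3$, and about $1.16N$ at $\lambda=0.8$.

Every sequence satisfying (1) has a subsequence in one of the four regimes. It therefore suffices to prove, in each regime, the lower bound for all policies of finite cost and the upper bound for LRQ. Appendix A collects estimates for LRQ, including the finiteness of its cost. We write $\mathbf 1_j$ for the indicator that rule $j$ applies.

### A. Bounds That Hold for Every Policy

Let $U=Z-\delta\sum_ix_i$, and define the *loss*
$$
L=(1+\delta)(\mu-b)^++(b-\beta)+\delta(1-\rho)\sum_{i\ne I}x_i\ \ge0.
$$
Its terms charge for idling or selecting a poor channel, for probing, and for leaving warm channels unused.

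**Lemma 1.** *Every policy satisfies $\mathbb E_t\Delta U=L-\varepsilon$. If its cost is finite, then $\langle L\rangle=\varepsilon$ and $\langle(\Delta U)^2\rangle=v_1+O(\varepsilon)$.*

*Proof.* The belief update gives
$$
\mathbb E_t\Delta U=\lambda-\beta-\delta(b-x)+\delta(1-\rho)\sum_{i\ne I}x_i.
$$
Since $b+\delta(b-x)=(1+\delta)\min(b,\mu)$, the first two claims follow.

Idle slots and probes have $L\ge\min(\nu,p_{01})$, so their frequency is $O(\varepsilon)$. In any other slot, $\Delta U$ is $A-(1+\delta)s_I$ plus an $\mathcal F_t$-measurable term. Hence
$$
\mathbb E_t(\Delta U)^2=\operatorname{Var}A+(1+\delta)^2b(1-b)+(L-\varepsilon)^2.
$$
We have $|(b-\mu)(p-b)|\le C(L(t)+L(t-1))$. This is immediate if $b\le\mu$ or $b=p$. Otherwise the selected user was warm and unselected in slot $t-1$, with warmth at least $x(t)$. Now
$$
b(1-b)=(b-\mu)(p-b)+(1-\mu-p)b+\mu p,
$$
and $\langle b\rangle=\nu+O(\varepsilon)$. Substituting, and using that $L$ is bounded, gives $v_1+O(\varepsilon)$. ∎

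**Proposition 1.** *Under any policy of finite cost, for every $j\ge0$,*
$$
\frac1N\sum_i\langle\mathbf 1\{Q_i-D_i=j\}\rangle\le(1+C/N)^{j+1}\,\theta p^{-j}.
$$

*Proof.* Fix $i$ and let $\alpha=\mathbb P(A_i>0)$, so that $(1-M_a/N)\lambda/N\le\alpha\le\lambda/N$. Define
$$
f_j=\langle D_i\mathbf 1\{Q_i=j+1\}\rangle,\qquad e=\langle b_i\mathbf 1\{Q_i=0,I=i\}\rangle,
$$
$$
u_j=\langle x_i\mathbf 1\{Q_i=j,I=i\}\rangle,\qquad w_j=\langle x_i\mathbf 1\{Q_i=j,I\ne i\}\rangle.
$$
Evaluate $x_i\mathbf 1\{Q_i=j\}$ in the next slot, keeping only outcomes with no arrival for $i$. This gives
$$
u_j+w_j\ge(1-\alpha)\big(f_j+\rho w_j+e\mathbf 1\{j=0\}\big).
$$
Since $b_i\ge px_i$, we have $u_0\le e/p$ and $u_j\le f_{j-1}/p$ for $j\ge1$. Induction yields
$$
p^jf_j\le(1+C/N)^{j+1}\Big[\frac{1-p}{p}\,e+(1-\rho)\sum_{k\le j}w_k\Big].
$$
As $\gamma<p$, we have $\delta(1-p)/p\le1$. The brackets, summed over all users, are therefore at most $\langle L\rangle/\delta=\lambda\theta$.

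Finally, upward and downward crossings between levels $j$ and $j+1$ balance. So $\alpha\langle\mathbf 1\{Q_i-D_i=j\}\rangle\le f_j$. Sum over $i$ and divide by $N\alpha$. ∎

Since $Q_i\ge\sum_{k\ge0}\mathbf 1\{Q_i-D_i>k\}$, Proposition 1 proves the lower bound in (iii).

### B. Loads Near Capacity: Proof of (iv)

Let $h_\varepsilon=\log(1/\varepsilon)/\log(1/p)$. Then $h_\varepsilon\to\infty$. By (1), $h_\varepsilon=O(N^{1/5})$ and $\rho^\ell=o(\varepsilon)$.

*Upper bound.* Lemma 3 with $h=\lceil h_\varepsilon\rceil$, together with Lemma 1, gives
$$
\zeta_N(\mathrm{LRQ})\le Nh_\varepsilon+CN+\frac{v_1+o(1)}{2\varepsilon}.
$$

*Lower bound.* Fix $\eta\in(0,1/2)$ and set $h=\lfloor(1-\eta)h_\varepsilon\rfloor$. By Proposition 1, the average fraction of users with $Q_i\le h$ is at most $C\varepsilon^\eta$. This fraction exceeds $\eta$ whenever $Z<(1-\eta)Nh$, so that event has frequency $o(1)$.

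Let $z=(1-2\eta)Nh$, and let $\psi$ be convex with $\psi'(u)=\min((u-z)^+,K)$. Since $|\Delta U|\le C$ and $L\ge0$,
$$
0=\langle\Delta\psi(U)\rangle\ge-\varepsilon\langle(U-z)^+\rangle+\tfrac12\big\langle(\Delta U)^2\mathbf 1\{z+C\le U\le z+K-C\}\big\rangle.
$$
Let $K\to\infty$. Lemma 1 gives $\langle(U-z)^+\rangle\ge(v_1-o(1))/(2\varepsilon)$. Thus
$$
\langle Z\rangle=\langle\min(Z,z)\rangle+\langle(Z-z)^+\rangle\ge(1-o(1))\Big(z+\frac{v_1}{2\varepsilon}\Big).
$$
Let $\eta\downarrow0$. ∎

### C. The Critical Window: Proof of (ii)

Put $a=\lambda-\mu$ and $\omega=\gamma\lambda/N$.

**Step 1: a workload process.** This step holds for every load and every policy of finite cost. Let $X$ be the total warmth of the backlogged users, and $X^\circ$ that of the unselected backlogged users. Define $W=Z-\gamma(H+X)$. Then
$$
0\le W\le Z\le W+H+C,\qquad -C\le W-n\le H.\tag{2}
$$

A backlogged user contributes $Q_i-1+x_i$ to $H+X$. Selecting it reduces this contribution to $Q_i-1$, whatever the feedback. Therefore
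$$
\Delta(H+X)=J-(X-X^\circ)-(1-\rho)X^\circ,\tag{3}
$$
where $J\in[0,M_a]$ is the contribution of arrivals. A packet adds $1$ to $J$ if it joins a nonempty queue, and adds its user's updated warmth otherwise. So $\mathbb E_tJ=\lambda n/N+O(1/N)$. Using $\beta=\mu-S+\gamma(X-X^\circ)$, we obtain
$$
\mathbb E_t\Delta W=a-\omega n+S+\gamma(1-\rho)X^\circ+O(1/N).\tag{4}
$$

Let $\eta_N=|a|+(\langle Z\rangle+1)/N$. Averaging (3) gives $(1-\rho)\langle X\rangle\le\langle J\rangle\le C\eta_N$. Then $\langle\beta\rangle=\lambda$ gives $\langle S\rangle\le\langle|\beta-\mu|\rangle\le C\eta_N$. Moreover, $|\Delta W-(A-D)|\le J+X$ and
$$
\mathbb E_t(A-D)^2=\operatorname{Var}A+\beta(1-\beta)+(\lambda-\beta)^2.
$$
Consequently,
$$
\big\langle|\mathbb E_t(\Delta W)^2-v_0|\big\rangle\le C\eta_N.\tag{5}
$$

Next, expand $\langle\Delta e^{-W/\sqrt N}\rangle=0$ to get $\langle e^{-W/\sqrt N}\mathbb E_t\Delta W\rangle=O(N^{-1/2})$. By (2) and (4), $\mathbb E_t\Delta W\ge a+S-C(W+1)/N$. Hence
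$$
\big\langle(a+S)\mathbf 1\{Z\le\sqrt N\}\big\rangle\le C/\sqrt N\qquad\text{if }a\ge0.\tag{6}
$$

**Step 2: the lower bound.** Now let $a\to0$ and put $m=\mathbb E\xi$. The density of $\xi$ is proportional to $\exp((2ay-\omega y^2)/v_0)$ on $y>0$. Integration by parts gives $\omega\mathbb E\xi^2=am+v_0/2$, so
$$
m\le a^+/\omega+\sqrt{v_0/(2\omega)}=o(N).
$$
Also $m\to\infty$, because the logarithmic derivative of the density tends to zero uniformly on bounded sets.

For $w\ge0$ define $g(w)=(1-\mathbb Ee^{-2\omega w\xi/v_0})/\omega$. Integration by parts shows that $\mathbb E[(a-\omega\xi-\omega w)e^{-2\omega w\xi/v_0}]$ does not depend on $w$, so it equals $a-\omega m$. Rearranging,
$$
\tfrac12v_0g'(w)+(a-\omega w)g(w)=m-w.
$$
The definition also gives
$$
0\le g(w)\le\min(1/\omega,Cmw),\qquad 0\le g'\le Cm,\qquad |g''|\le C(1+|a|m).
$$

Apply $\langle\Delta\psi(W)\rangle=0$ with $\psi'=g$. Taylor's theorem, (4) and (5) yield
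$$
\langle W\rangle=m+\big\langle g(W)[\omega(W-n)+S+\gamma(1-\rho)X^\circ]\big\rangle+O(1+m\eta_N).\tag{7}
$$
Call a quantity *negligible* if it is $o(m+\langle Z\rangle)$. The error term in (7) is negligible. By (2), the middle term is at least $-C$. This proves $\langle Z\rangle\ge(1-o(1))m$.

**Step 3: the upper bound.** Under LRQ, $\langle X^\circ\rangle\le C/N$ by Lemma 4. Thus (2) and (7) give
$$
\langle Z\rangle\le m+2\langle H\rangle+Cm\langle ZS\rangle+o(m+\langle Z\rangle).
$$
We show that $m\langle ZS\rangle$ and $\langle H\rangle$ are negligible.

Suppose first that $a\ge0$. Outside rule 3, $S\le\rho^\ell$ by (F1) of Appendix A. Under rule 3, $Z\le2\Gamma$, with $\Gamma$ as in Lemma 2. Splitting at $Z=N^{2/5}$ and using (6),
$$
\langle ZS\rangle\le\rho^\ell\langle Z\rangle+CN^{-1/10}+C\ell^3N^{-4/5}.
$$
So $m\langle ZS\rangle$ is negligible.

Suppose next that $a<0$, so $m\le C\sqrt N$. Let $H^\circ$ be the sum of $(Q_i-1)^+$ over unrested users. Under rule 3, $Z=n+H^\circ$ and $S\le\rho^n$. For each fixed $K$,
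$$
\langle ZS\rangle\le\rho^\ell\langle Z\rangle+K\langle S\rangle+\sup_{j>K}j\rho^j+\langle H^\circ\rangle.
$$
Multiply by $m$. Use $\langle S\rangle\le C\eta_N$ and the first bound on $\langle H^\circ\rangle$ in Lemma 4, and then let $K\to\infty$. Again $m\langle ZS\rangle$ is negligible.

Finally, $\beta\ge\mu-S+\gamma\mathbf 1_1$. Hence $\langle\Delta Z^2\rangle_T\ge0$ gives
$$
\gamma\langle Z\mathbf 1_1\rangle\le a\langle Z\rangle+\langle ZS\rangle+C,
$$
so $\langle Z\mathbf 1_1\rangle$ is negligible. We have $H=H^\circ$ unless rule 1 applies or $q\ge2$. A slot with $q\ge2$ is followed by a rule-1 slot with probability at least $p_{01}$. Therefore $\langle H\rangle\le\langle H^\circ\rangle+C\langle Z\mathbf 1_1\rangle+C$, which is negligible. ∎

### D. Loads Between $\mu$ and Capacity: Proof of (iii)

Only the upper bound remains. Here constants may depend on the limiting load, and in limit equations $\lambda,\theta$ denote limiting values. By (6) and Lemma 2,
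$$
\langle\mathbf 1_3\rangle\le\langle\mathbf 1\{Z\le\sqrt N\}\rangle+\langle\mathbf 1\{2\Gamma>\sqrt N\}\rangle\to0.
$$

**Step 1: a stationary fluid limit.** Choose $T_N\ge N^2$ such that the averages of $Z$ and $\mathbf 1_3$ up to $T_N$ are within $1/N$ of their limits. Let $\tau$ be an independent uniform time in $\{0,\dots,T_N-1\}$. For $u\ge0$ consider:

- the fraction $G_k^N(u)$ of users with $Q_i(\tau+\lfloor Nu\rfloor)>k$;
- the number of departures from queues of length $k+1$ in the $\lfloor Nu\rfloor$ slots starting at $\tau$, divided by $N$;
- the number of rule-2 slots with $q=k$ in that period, divided by $N$.

Each changes by at most $C/N$ per slot. So every subsequence has a further subsequence along which they converge jointly in law to Lipschitz processes. Denote the first limit by $G_k$, and the derivatives of the other two by $f_k$ and $o_k$. The process $(G_k)$ is stationary because $N/T_N\to0$.

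With $y_i=Q_i-Z/N$, we have $(Q_i-K)^+\le(Z/N-K/2)^++(y_i-K/2)^+$. Lemmas 2 and 3 therefore give $\lim_K\limsup_N\mathbb E\sum_{k\ge K}G_k^N(0)=0$. They also show that slots with $q>K$ have frequency at most $C/K$. Thus no mass escapes to infinity, and
$$
\zeta_N(\mathrm{LRQ})/N\to\mathbb E\sum_{k\ge0}G_k(0)<\infty.\tag{8}
$$

The martingale parts of the scaled counts have variance $O(1/N)$ on bounded intervals. Put $G_{-1}=1$. Almost surely, for almost every $u$,
$$
G_k'=\lambda(G_{k-1}-G_k)-f_k\qquad(k\ge0),\tag{9}
$$
$$
f_{k-1}=\mu o_k+pf_k\quad(k\ge1),\qquad \sum_{k\ge1}(o_k+f_k)=1.\tag{10}
$$
To see (10), note that rule 2 succeeds with probability $\mu+O(\rho^\ell)$, rule 1 succeeds with probability $p$, and rule 3 vanishes in the limit. The rule-1 slots with $q=k$ are those following a departure from length $k+1$. The only exceptions involve an arrival for the user just served, and have frequency $O(1/N)$.

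If $G_k(u)>0$, then near that time more than $\ell$ users have queues longer than $k$, so $o_k(u)=0$. Combining this with (10),
$$
f_k\le f_0p^{-k}\ \text{ with equality if }G_k>0,\qquad \sum_{k\ge0}f_k=\nu-\delta f_0.\tag{11}
$$

**Step 2: contraction.** Define
$$
G_k^\star=\Big(1-\theta\sum_{j\le k}p^{-j}\Big)^+,\qquad f_k^\star=\lambda(G_{k-1}^\star-G_k^\star).
$$
These also satisfy (11), with $f_0^\star=\lambda\theta$. Let $d_k=G_k-G_k^\star$ and $\Lambda=\sum_{k\ge0}|d_k|$. The function $\Lambda$ is Lipschitz, since $\sum_k|G_k'|\le2$.

Almost everywhere, $\Lambda'=\sum_k\sigma_kd_k'$ with $\sigma_k=\operatorname{sign}d_k$. We may choose either sign when $d_k=0$, because $d_k'=0$ almost everywhere on that set. Since $d_{-1}=0$, we have $\sum_k\sigma_k(d_{k-1}-d_k)\le0$. So (9) gives
$$
\Lambda'\le-\sum_k\sigma_k(f_k-f_k^\star).
$$

Suppose $f_0\le f_0^\star$, and take $\sigma_k=1$ unless $d_k<0$. If $d_k<0$, then $G_k^\star>0$, and (11) gives $f_k\le f_k^\star$. Hence $\sigma_k(f_k-f_k^\star)\ge f_k-f_k^\star$ for every $k$. By (11), $\Lambda'\le-\delta(f_0^\star-f_0)$. If $f_0\ge f_0^\star$, exchange the roles of the starred and unstarred sequences. In both cases,
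$$
\Lambda'\le-\delta|f_0-f_0^\star|.
$$
As $\Lambda$ is stationary and integrable, $f_0=\lambda\theta$ almost everywhere. Then $\sum_kf_k=\lambda$.

**Step 3: identification.** By (11), the first index $K$ with $G_K=0$ is finite. For $k>K$, (9) gives $f_k=0$ almost everywhere. So $(f_k)$ is the sequence $\lambda\theta p^{-k}$ truncated to have sum $\lambda$, which is $(f_k^\star)$. Integrate (9) over $[0,1]$ and take expectations. Stationarity gives $\mathbb EG_k=G_k^\star$ for every $k$, and (8) completes the proof. ∎

### E. Loads Below $\mu$: Proof of (i)

Let $\lambda\le\mu-\eta_0$ with $\eta_0>0$, and fix $\eta\in(0,1/2)$. Consider LRQ. For $K\ge2M_a$, the drift of $((Z-K)^+)^2$ gives
$$
(\mu-\lambda)\langle(Z-K)^+\rangle\le\langle(Z-K)^+S\rangle+C\langle Z\rangle/K.
$$
By (F1), $(Z-K)^+S\le(\rho^\ell+\rho^K)Z+H^\circ$. Lemma 4 then lets us fix $K$ such that $\langle(Z-K)^+\rangle\le\eta\langle Z\rangle$ for large $N$.

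Let $E(t)$ be the event that $Z>0$ throughout $[t-k,t]$, where $k=2jK'$. Divide this interval into $2j$ blocks of length $K'$. A block starting with $Z\le K'$ empties the system with conditional probability at least $\chi=((1-\mu)p_{01})^{K'}$. On $E(t)$, we have $Z(t-k)\ge1$. In addition, either $j$ blocks start with $Z>K'$, or $j$ blocks start with $Z\le K'$ and fail to empty the system. Markov's inequality gives
$$
\langle\mathbf 1_E\rangle\le\big(2/K'+(1-\chi)^j\big)\langle Z\rangle.
$$
Choose $K'$ and then $j$ so that this is at most $\eta\langle Z\rangle/K$. Then $\langle Z\mathbf 1_E\rangle\le2\eta\langle Z\rangle$.

Outside $E(t)$, apply Lemma 6 from the first empty time in $[t-k,t]$. Together with the lower bound in that lemma, this gives
$$
z_k-\lambda\,o(1)\le\zeta_N^\star\le\zeta_N(\mathrm{LRQ})\le\frac{z_k+\lambda\,o(1)}{1-2\eta}.\tag{12}
$$
Both $k$ and the $o(1)$ terms are uniform over arrival laws with $\lambda\le\mu-\eta_0$.

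The left inequality also holds with any fixed integer in place of $k$. Holding the arrival law fixed and letting $N\to\infty$ therefore shows $z_k\le\zeta_\infty\le z_k/(1-2\eta)$. Since $\lambda\le z_k\le k\lambda$ and $\eta$ is arbitrary, (12) proves (i). This completes the proof of Theorem 1. ∎

## IV. Conclusion

Under ACK/NACK feedback, channel memory raises the limiting capacity from $\mu$ to $\nu$, but the delay is bounded in $N$ only at loads below $\mu$. LRQ attains the minimum delay to first order without estimating any parameter. A fixed charge per transmission, as in [1], changes the objective by a bounded amount. So LRQ remains asymptotically optimal for that objective in regimes (ii)–(iv).

The theorem covers symmetric users, positive correlation and one packet per slot. It does not cover loads within $\exp(-N^{1/5})$ of $\nu$, and it does not assert exact optimality at finite $N$. Heterogeneous users and multi-packet transmissions remain open.

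## Appendix A: Auxiliary Results on LRQ

Throughout this appendix the policy is LRQ and (1) holds. LRQ never probes, so $\beta=b$, and $b\ge p_{01}$ unless $Z=0$.

A *session* consists of a rule-2 or rule-3 slot and the consecutive rule-1 slots following it. Let $t_0$ be the first slot of the session containing $t$, and let $R(t)=t-t_0$. We use three facts.

**(F1)** Outside rule 3, $S\le\rho^\ell$. Under rule 3, $S\le\rho^n$, because the least recently selected of $n$ users was selected at least $n$ slots ago.

**(F2)** If user $i$ is unselected in slot $t$ and $x_i(t)=\rho^{k-1}$, then $I(t-k)=i$, $q(t-k)=1$ and $Q_i(t-k+1)=0$. Otherwise rule 1 would have selected it again.

**(F3)** $\mathbb P(R(t)\ge k\mid\mathcal F_{t-k})\le p^k$, since $k$ consecutive ACKs are required. Hence $\langle F(t_0)\rangle_T\le C\langle F\rangle_T$ for nonnegative adapted $F$.

Let $y_i=Q_i-Z/N$ and $Y=y_I$, with $Y=0$ in idle slots. A bar denotes an average over users. Let $\Gamma$ be the sum of $y_i^+$ over unrested users, and let $M$ be the length of the longest rested queue.

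**Lemma 2.** *In every slot, $Z\le NM+2\Gamma$. For every $T$,*
$$
\big\langle|Y|^3+\overline{|y|^3}\big\rangle_T\le C,\qquad \langle\Gamma^3\rangle_T\le C\ell^3.
$$

*Proof.* At least $N/2$ users are rested, and each has $y_i\le M-Z/N$. The first claim follows from $\sum_iy_i=0$.

Let $\Pi$ be the sum of $(y_i^+)^3$ over unrested users, so $\Gamma^3\le\ell^2\Pi$. A user last selected $k\le\ell$ slots ago has $y_i(t)\le Y(t-k)+1+\tilde A_k$, where $\tilde A_k$ counts its arrivals since then. This count is dominated by a $\operatorname{Binomial}(M_a\ell,1/N)$ variable. Hence
$$
\langle\Pi\rangle_T\le C\ell\big(1+\langle|Y|^3\rangle_T\big).\tag{13}
$$

At $t_0$, the selected queue is at least as long as every rested queue. So every user rested at $t_0$ satisfies $y_i(t)\le Y(t)+CR(t)$. Put $B=(Y+CR)^+$. Let $\tilde\Pi$ be the sum of $(y_i(t)^+)^3$ over the users unrested at $t_0$. Then
$$
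\tilde\Pi\le4\Pi(t_0)+C\ell R^3,\qquad (Y^-)^3\le C(R^3+\tilde\Pi/N).
$$
The second bound uses $\sum_iy_i=0$ and Hölder's inequality.

For $y\le B$,
$$
\tfrac34B^2y+\tfrac12B^3-y^3=(B-y)(y+B/2)^2+\tfrac14B^3\ge\tfrac14|y|^3.
$$
The last term on the left of the inequality suffices when $|y|\le B$, and the product suffices when $y<-B$. Only users unrested at $t_0$ can have $y_i>B$. Averaging over users, with $\bar y=0$, therefore gives
$$
\overline{y^3}+\tfrac14\overline{|y|^3}\le\tfrac12B^3+2\tilde\Pi/N.
$$
Use $B^3\le\frac32|Y|^3+CR^3$ and $Y^3=|Y|^3-2(Y^-)^3$ to obtain
$$
Y^3-\overline{y^3}\ge\tfrac14\big(|Y|^3+\overline{|y|^3}\big)-C\big(R^3+\Pi(t_0)/N\big).\tag{14}
$$

Now $\mathbb E_t\Delta y_i=-\beta(\mathbf 1\{I=i\}-1/N)$. The increments are bounded, and $\mathbb E_t(\Delta y_i)^2\le C/N$ for $i\ne I$. Thus
$$
\mathbb E_t\Delta\sum_iy_i^4\le-4\beta\big(Y^3-\overline{y^3}\big)+C\big(1+Y^2+\overline{y^2}\big).
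$$
Either $\beta\ge p_{01}$ or all $y_i$ vanish. Insert (14), absorb the squares into the cubes, and average over $t<T$. By (F3) and (13),
$$
\big\langle|Y|^3+\overline{|y|^3}\big\rangle_T\le C+C\frac{\ell}{N}\langle|Y|^3\rangle_T.
$$
For large $N$ the last term can be absorbed on the left. Then (13) bounds $\langle\Gamma^3\rangle_T$. ∎

**Lemma 3.** *For an integer $h\ge0$, let $r_h=(N+M_a)(h+1)+3N$. For every $T$,*
$$
(\varepsilon-C\rho^\ell)\langle(U-r_h)^+\rangle_T\le\tfrac12\langle(\Delta U)^2\rangle_T+C(Np^h+1/N).
$$
*In particular, $\zeta_N(\mathrm{LRQ})<\infty$.*

*Proof.* Call a slot *short* if rule 3 applies or $q=1$. By (F1) and (F2),
$$
L(t)\le C\rho^\ell+C\sum_{k=0}^t\rho^k\mathbf 1\{t-k\text{ is short}\}.
$$
If a short slot $s$ belongs to a session starting at $s_0$, then $M(s_0)\le R(s)+1$. Lemma 2 gives $Z(s)\le(N+M_a)(R(s)+1)+2\Gamma(s_0)$. Hence
$$
(Z(s+k)-r_h)^+\le(N+M_a)(R(s)-h)^++2(\Gamma(s_0)-N)^++(M_ak-N)^+.
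$$
By (F3) and Lemma 2, the first two terms have averages at most $CNp^h$ and $C\ell^3/N^2$. The third, summed against $\rho^k$, is at most $C/N$. Since $U\le Z$,
$$
\langle(U-r_h)^+L\rangle_T\le C\rho^\ell\langle(U-r_h)^+\rangle_T+C(Np^h+1/N).
$$
Finally, Lemma 1 bounds the drift of $((U-r_h)^+)^2$ by $2(U-r_h)^+(L-\varepsilon)+\mathbb E_t(\Delta U)^2$. Averaging over $t<T$ proves the claim. ∎

**Lemma 4.** *We have $\langle X^\circ\rangle\le C/N$ and*
$$
\langle H^\circ\rangle\le C\frac{\ell\langle Z\rangle+\ell^2\lambda}{N}\le C\frac{\ell^2\langle Z\rangle}{N}.
$$

*Proof.* By (F2), a user contributing $\rho^{k-1}$ to $X^\circ(t)$ was selected in slot $t-k$ and has since received a packet. This has probability at most $k/N$. Summing over $k$ gives the first claim.

The drift of $\sum_iQ_i(Q_i-1)/2$ is at most $-p_{01}(q-1)^++\lambda(Z+M_a)/N$. Also $\lambda\le\langle Z\rangle$, since $Z(t+1)\ge A(t)$. Hence $\langle(q-1)^+\rangle\le C\langle Z\rangle/N$. A user last selected $k\le\ell$ slots ago contributes to $H^\circ(t)$ at most $(q(t-k)-1)^+$ plus its arrivals since then, whose mean is $k\lambda/N$. Sum over $k$. ∎

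## Appendix B: Auxiliary Results Used in Section III-E

For a list $B$ of beliefs in $[0,1]$, let $V_k(B)$ be the expected length after $k$ slots of the list rule. Let $\bar V_k(B)=\mathbb EV_k(\mu,\dots,\mu,B)$, with $A$ copies of $\mu$. Then $V_0$ is the length, $V_{k+1}(\emptyset)=\bar V_k(\emptyset)$, and
$$
V_{k+1}(x,B)=x\bar V_k(\mathcal TB)+(1-x)\bar V_k(\mathcal TB,p_{01}),\tag{15}
$$
where $\mathcal T$ acts entrywise. Each $V_k$ is affine in each entry, and $z_k=V_k(\emptyset)$.

**Lemma 5.** *In the fresh-user system started empty, every policy has expected backlog at least $z_k$ after $k$ slots. The sequence $z_k$ is nondecreasing.*

*Proof.* We first prove the following for all lists $B,B',B''$ and all $x,y\in[0,1]$:

(a) $V_k(B,x,y,B')\le V_k(B,y,x,B')$ if $x\ge y$;

(b) $V_k(B,B')\le V_k(B,x,B')$;

(c) $V_k(B,y,B',B'')\le V_k(B,x,B',y,B'')$.

They hold for $k=0$. Assume them for $k$, and note that they pass to $\bar V_k$. For nonempty $B$, they follow for $k+1$ directly from (15). So let $B$ be empty.

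Every entry of $\mathcal TB''$ is at least $p_{01}$. Using (a), (b) and affinity,
$$
\begin{aligned}
V_{k+1}(y,B',B'')&\le y\bar V_k(\mathcal TB',p,\mathcal TB'')+(1-y)\bar V_k(\mathcal TB',p_{01},\mathcal TB'')\\
&=\bar V_k(\mathcal T(B',y,B'')).
\end{aligned}\tag{16}
$$
By (b) and (15), this is at most $V_{k+1}(x,B',y,B'')$, which proves (c). Taking $B'$ empty in (c) proves (b) when the smaller list is nonempty. The remaining case, $V_{k+1}(\emptyset)\le V_{k+1}(x)$, follows from (15).

For (a), affinity reduces the claim to $x=1$, $y=0$. It then reads $\bar V_k(p_{01},\mathcal TB')\le\bar V_k(p,\mathcal TB',p_{01})$, which is (c). This completes the induction.

Starting empty, all beliefs lie in $[p_{01},\mu]$ under any policy. Keep them sorted in decreasing order. By (a), moving any chosen packet to the head cannot lower $V_{k+1}$, and the successor lists in (15) are again sorted. By (16), idling cannot do better. Induction on $k$ shows that $V_k$ of the sorted list is the optimal value. Finally, (b) gives $z_{k+1}=\bar V_k(\emptyset)\ge z_k$. ∎

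**Lemma 6.** *For each $k$ there is a constant $C_k$ such that the following holds whenever $\ell\ge k$. Put $e_N=C_k\lambda(\ell/N+\rho^\ell)$. Every policy satisfies $\mathbb EZ(t+k)\ge z_k-e_N$. Under LRQ, $\mathbb E_tZ(t+k)\le z_k+e_N$ on $\{Z(t)=0\}$.*

*Proof.* Call a packet arriving in slots $t,\dots,t+k-1$ *fresh* if its user is rested in the next slot and has received no earlier packet in this window. The probability that some packet is not fresh is at most $k\lambda(\ell+M_ak)/N$.

As long as all packets are fresh, keep one entry per packet, and delete it at its user's next ACK. Entries correspond to distinct backlogged users. Give an entry belief $\mu$ until its user is first selected, and the true belief afterwards. Treat the selection of any other user as idling.

These entries follow the fresh-user dynamics, except that the success probability of each first attempt is off by at most $\rho^\ell$. The expected number of first attempts is at most $k\lambda$. We can therefore couple the entries, slot by slot, with a fresh-user system run by a randomized causal policy. The coupling fails with probability at most $k\lambda((\ell+M_ak)/N+\rho^\ell)$. Both counts are at most $M_ak$, so Lemma 5 gives the first claim.

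Now use LRQ with $Z(t)=0$. While all packets are fresh, the entries are the whole backlog and rule 1 never applies. Untried entries are rested, and tried entries are not, since $k\le\ell$. Rules 2 and 3 therefore implement the list rule, up to exchanging untried packets. This gives the second claim. ∎
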